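\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cc}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{D_{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\var}{\mathrm{var}}

\title{Sequential change-point detection in high-dimensional\\ Markov random fields at any temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large networks of interacting variables often have long-range dependence, which most guarantees for high-dimensional change-point detection exclude. We determine the minimax detection delay without such a restriction. The observations are discrete Markov random fields on a known graph with $p$ nodes and bounded degree. Their interactions are bounded but may be strong enough to produce phase transitions, and both the pre- and post-change laws are unknown. For fixed error probabilities and a change of symmetrized Kullback--Leibler divergence $D$, the necessary and sufficient delay and burn-in length are both of order
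\[
1+\frac{\sqrt p}{\min\{D,\,D^{2/3}\}}.
\]
The upper bound is attained in linear time by pairing the change in the conditional log-likelihoods of the nodes with the change in local frequencies. In particular, $O(\sqrt p/\varepsilon^2)$ observations distinguish two such fields at total variation distance $\varepsilon$, at every temperature. The exponent $2/3$ for strong changes is caused by metastability. It is necessary even for Ising models with a known pre-change law in which only the external fields change.
\end{abstract}

\section{Introduction}\label{Intro}

Markov random fields describe a large collection of variables through local interactions along the edges of a graph. They are used for the states of sensors, the activity of neurons and the decisions of agents in a social network. When such a system is observed repeatedly, a basic task is to raise an alarm soon after its law changes. The number of observations available for this decision is usually far smaller than the number $p$ of nodes, so the new law cannot be estimated first.

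Local interactions need not have local effects. Once they are strong enough, that is, at low temperature, three difficulties appear.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item A sum of $p$ local statistics can have variance of order $p^2$.
\item A very small perturbation can alter the joint law substantially. An external field of order $1/p$ changes the weights of the two phases of an ordered ferromagnet by a constant.
\item A perturbation can give noticeable probability to a phase that was practically never visited before.
\end{enumerate}

For a sequence observed in full, Roy et al.\ \cite{RAM17} estimate the change-point of a sparse Markov random field by penalized pseudo-likelihood. Two-sample inference on parameters and on edge sets is studied in \cite{KLK21,GNS17}. In the sequential setting, the classical theory \cite{Lor71,Lai98} identifies the Kullback--Leibler (KL) divergence as the quantity that governs the delay, with the dimension held fixed. Keshavarz, Michailidis and Atchad\'e \cite{KMA18} treat sparse Gaussian graphical models of growing dimension by monitoring the conditional log-likelihood of every node. Under eigenvalue bounds, their sufficient condition for detection with delay $w$ is that a sum of nodewise signals be of order $\sqrt p/w$. Changes confined to a few edges are considered in \cite{KM20}. Among the problems left open in \cite{KMA18} are the analysis of Ising models and a minimax lower bound.

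The closest results for discrete fields come from distribution testing. For Ising models of bounded degree at an arbitrary fixed temperature, Daskalakis, Dikkala and Kamath \cite{DDK19} test identity in symmetrized KL divergence $D$ with $\tilde O(p^2/D^2)$ observations, without knowing the graph. They obtain better bounds in special cases, including forests. If the graph is known, estimating an Ising model within total variation distance $\varepsilon$ takes $\Theta(p/\varepsilon^2)$ observations \cite{DMR20}, and this also gives a test. Nearly linear tests that use conditional sampling oracles exist under approximate tensorization of entropy \cite{BCSV22}, and testing can be computationally hard when the interactions grow with $p$ \cite{BBCSV19}. The order $\sqrt p$ is known to be optimal for product laws and for balanced Bayesian networks of known structure \cite{CDKS17,DP17}. There the chain rule splits the divergence into local terms, which is not possible for a general undirected field.

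We show that the order $\sqrt p$ holds for all discrete Markov random fields on a known graph of bounded degree, and we find its exact dependence on the size of the change. The minimax delay and burn-in length are both of order
\begin{equation}\label{mstar}
m^\star(p,D)=1+\frac{\sqrt p}{\min\{D,D^{2/3}\}}.
\end{equation}
For $D\le1$, long-range dependence therefore costs only a constant factor relative to independent variables. For $D>1$ it changes the exponent. A bounded number of observations suffices precisely when $D\gtrsim p^{3/4}$, whereas $D\gtrsim\sqrt p$ is enough for Gaussian fields with bounded variances and precisions. To our knowledge, neither regime of \eqref{mstar} was known.

\paragraph{Outline of the detection strategy.} The symmetrized divergence is an inner product $\ip{\lambda}{\mu}$, where $\lambda$ is the change in the conditional log-probabilities of the nodes and $\mu$ is a change in local frequencies. For Ising models this identity is used in \cite{SW12,DDK19}. We estimate its two factors from independent observations. The Markov property makes the noise in the estimate of $\lambda$ uncorrelated between non-adjacent nodes, so its covariance has small operator norm. The estimate of $\mu$ can be strongly correlated, but its covariance has small trace. These two facts control the noise in the inner product at every temperature. For the lower bound, we build an Ising model with about $2^{c\sqrt p}$ metastable states. A weak field of unknown pattern makes one of them rare but no longer negligible. This creates a large divergence and leaves typical observations almost unchanged.

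Section \ref{Method} formulates the problem and gives the algorithm. Section \ref{Upper} states its guarantees, and Section \ref{Lower} gives the matching lower bounds. Section \ref{Future} lists open questions. The proofs are in Section \ref{Proofs}, with auxiliary results in Appendices \ref{AppA} and \ref{AppB}.

\paragraph{Notation.} We write $N(s)$ for the set of neighbors of node $s$, $\partial S$ for the set of edges leaving $S$, and $\|\cdot\|$ for the Euclidean norm. The harmonic numbers are $H(k)=\sum_{j=1}^k1/j$, with $H(0)=0$. Positive constants $c,C,C_1,\ldots$ depend only on the quantities $d$ and $b$ of Definition \ref{Class}, and they are absolute in the lower bounds. The symbols $\lesssim$ and $\asymp$ suppress such constants.

\section{Problem formulation and detection algorithm}\label{Method}

\subsection{Background and setup}

Let $G$ be a known graph on $\{1,\ldots,p\}$ with maximum degree at most $d$. Let $\cc A$ be a finite alphabet, one of whose letters is called $0$.

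\begin{defn}\label{Class}
For $b>0$, the class $\cc M(G,b)$ consists of the positive laws $P$ on $\cc A^p$ such that, for every node $s$, the conditional law of $X_s$ given the other coordinates depends only on $X_{N(s)}$ and gives each letter probability at least $b$.
\end{defn}

The class contains every Ising model on $G$ whose couplings and fields are at most $\beta$ in absolute value, with $b=(1+e^{2(d+1)\beta})^{-1}$. Here $\beta$ is arbitrary. Potts models, spin glasses and higher-order interactions are covered in the same way. An edge of $G$ may carry no interaction, so a change may create or remove dependencies within $G$.

The observations are independent. Their law is $P$ up to the change-point and $Q$ afterwards, and $P,Q\in\cc M(G,b)$ are unknown. We have a \emph{burn-in} sample of $n$ observations from $P$, and we examine a window of $w$ further observations:
\[
\mathbb H_0:\ \text{the window is drawn from }P,\qquad \mathbb H_1:\ \text{the window is drawn from }Q.
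\]
As in \cite{KMA18}, $w$ is called the \emph{delay}. We measure the change by the symmetrized KL divergence or by the Bhattacharyya distance,
\[
J(P,Q)=\KL(Q\|P)+\KL(P\|Q),\qquad B(P,Q)=-\log\sum_x\sqrt{P(x)Q(x)}.
\]
A test is \emph{reliable at divergence $D$} if its false alarm probability is at most $1/4$ for every $P$, and its miss probability is at most $1/4$ whenever $J(P,Q)\ge D$.

We next express the log-likelihood ratio $\ell=\log(Q/P)$ through the nodes. A \emph{cell} is a triple $i=(s,\omega,a)$ with $\omega\in\cc A^{N(s)}$ and $a\in\cc A$. Since $|\cc A|\le1/b$, each node has at most $C$ cells. Put
\[
\pi_i^P=P(X_s=a\mid X_{N(s)}=\omega),\qquad \lambda_i=\log(\pi_i^Q/\pi_i^P).
\]
For $x\in\cc A^p$, let $x^{(s)}=(x_1,\ldots,x_s,0,\ldots,0)$, and let $\omega_s(x)$ be the restriction of $x^{(s)}$ to $N(s)$. Writing $e_i$ for the unit vector of cell $i$, define
\[
\phi(x)=\sum_{s=1}^p\big(e_{(s,\omega_s(x),x_s)}-e_{(s,\omega_s(x),0)}\big),\qquad\text{so that}\qquad \|\phi(x)\|^2\le2p.
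\]
The configurations $x^{(s)}$ and $x^{(s-1)}$ agree outside node $s$, so the ratio of their probabilities is a ratio of conditional probabilities. Telescoping gives Brook's identity \cite{Bro64}:
\begin{equation}\label{Brook}
\ell(x)=\ell(0,\ldots,0)+\ip{\lambda}{\phi(x)}.
\end{equation}
Hence $J(P,Q)=\E_Q\ell-\E_P\ell=\ip\lambda\mu$, where $\mu=\E_Q\phi-\E_P\phi$.

\subsection{Detection algorithm}

The algorithm has a block size $m$ and a threshold constant $\zeta$. It uses $n=w=3m$ observations. Throughout the paper we write
\[
\rho=\sqrt p/m.
\]

\medskip\noindent\textbf{Algorithm 1.} Split the burn-in sample and the window into three blocks of size $m$ each, and pair corresponding blocks.
\begin{enumerate}[leftmargin=*]
\item Take the first pair. For each $(s,\omega)$, count the observations with $X_{N(s)}=\omega$ in each block, and let $N_{s\omega}$ be the smaller count. Keep the first $N_{s\omega}$ of these observations in each block. For $i=(s,\omega,a)$, let $Z_i^0$ and $Z_i^1$ be the numbers of kept burn-in and window observations with $X_s=a$. Set
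\[
\hat\lambda_i=H(Z_i^1)-H(Z_i^0).
\]
\item Compute $\hat\lambda'$ from the second pair in the same way.
\item From the third pair, compute $\hat\mu$, the window average of $\phi$ minus the burn-in average of $\phi$.
\item With $U=\ip{\hat\lambda}{\hat\lambda'}$ and $V=\ip{\hat\lambda}{\hat\mu}$, raise an alarm if
\[
\max\big\{U,\ V,\ \|\hat\mu\|^2/\sqrt p\big\}\ge\zeta\rho.
\]
\end{enumerate}

The cost is $O(pm)$ operations. No partition function is evaluated and no field is simulated. Harmonic numbers replace logarithms in order to reduce bias, as is common in entropy estimation \cite{Gra03}. Keeping equally many observations in the two blocks makes the remaining bias proportional to $\lambda_i$.

\section{Analysis of the algorithm}\label{Upper}

\begin{thm}\label{ThmUpper}
There are constants $\zeta$ and $C$, depending only on $d$ and $b$, such that Algorithm 1 has the following properties for all $P,Q\in\cc M(G,b)$.
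\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The false alarm probability is at most $1/4$.
\item The miss probability is at most $1/4$ if $m\ge C$ and $J(P,Q)\ge C(\rho+\rho^{3/2})$.
\item The miss probability is at most $1/4$ if $m\ge C\log(2p)$ and $B(P,Q)\ge C\rho$.
\end{enumerate}
\end{thm}

By Pinsker's inequality, $J\ge4\,\TV^2$. Part (b) therefore gives a linear-time two-sample test at total variation distance $\varepsilon$ with $O(\sqrt p/\varepsilon^2)$ observations.

\begin{rem}
The statistic $U$ aggregates nodewise evidence, in the spirit of \cite{KMA18}, and detects changes with $\|\lambda\|^2\gtrsim\rho$. This does not cover example (b) of Section \ref{Intro}, where $\|\lambda\|^2\asymp1/p$. The statistic $\|\hat\mu\|^2$ is compared with a threshold of order $p/m$. Combining these two scales by the Cauchy--Schwarz inequality gives only $J\lesssim p^{3/4}/m$ for an undetected change. The improvement comes from $V$.
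\end{rem}

The same principle applies to Gaussian fields, and there the term $\rho^{3/2}$ is absent. We record this for comparison. The assumptions allow the smallest eigenvalue of the precision matrix to tend to zero.

\begin{prop}\label{PropGauss}
Consider centered Gaussian laws whose precision matrices $\Omega=\Sigma^{-1}$ are supported on $G$ and satisfy $\max_s\Omega_{ss}\le A$ and $\sum_s\Sigma_{ss}^2\le Ap$. There is $C=C(d,A)$ such that, for every $m\ge C$, some test with $n=w=2m$ is reliable at divergence $C\rho$ over this class.
\end{prop}

\section{Minimax lower bounds}\label{Lower}

For a finite family of laws $\{Q_\tau\}$, let $\bar Q_m$ be the uniform mixture of the product laws $Q_\tau^{\otimes m}$. We say that the family is \emph{hidden from $m$ observations} if $\TV(P^{\otimes m},\bar Q_m)<1/2$. In that case, no test based on $m$ observations has both error probabilities at most $1/4$ for every $\tau$, even when $P$ is known.

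The term $\rho$ is necessary on every graph. This follows from the standard random-sign construction for product laws \cite{CDKS17,DDK19}.

\begin{prop}\label{PropProd}
Let $P$ be uniform on $\{\pm1\}^p$. For every $m\ge1$ there is a family of product laws in $\cc M(G,1/4)$ that is hidden from $m$ observations and satisfies $\KL(Q_\tau\|P)\ge\rho/8$ and $B(P,Q_\tau)\ge\rho/32$.
\end{prop}

Thus the separation in Theorem \ref{ThmUpper}(c) is optimal. Our second main result shows that the term $\rho^{3/2}$ in part (b) is also necessary.

\begin{thm}\label{ThmLower}
There are absolute constants $b_0,c>0$ with the following property. For all $p,m\ge1$ there are a graph $G$ on $p$ nodes with degree at most $13$, an Ising model $P\in\cc M(G,b_0)$, and a finite family of Ising models $Q_\tau\in\cc M(G,b_0)$ that differ from $P$ only in their external fields, such that the family is hidden from $m$ observations and
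\[
\KL(Q_\tau\|P)\ge c(\rho+\rho^{3/2})\qquad\text{for every }\tau.
\]
\end{thm}

\begin{cor}\label{CorMain}
Fix $d\ge13$ and $b\le b_0$, and let $m^\star=m^\star(p,D)$ be given by \eqref{mstar}. If $\min\{n,w\}\ge Cm^\star$, then a reliable test at divergence $D$ exists on every graph of degree at most $d$. If $1\le\min\{n,w\}\le cm^\star$, then on some such graph no test is reliable, even for Ising models.
\end{cor}

The results extend to continuous monitoring. For a stopping time $T$, Lorden's delay \cite{Lor71} is the supremum, over change times $t$ and pre-change histories, of the conditional expectation of $(T-t)^+$.

\begin{cor}\label{CorSeq}
(a) For every integer $\gamma\ge2$ there is a stopping rule with burn-in at most $Cm^\star\log\gamma$ and mean time to false alarm at least $\gamma$. If a change with $J(P,Q)\ge D$ occurs after the burn-in, then with probability at least $1-1/\gamma$ the rule stops no later than $Cm^\star\log\gamma$ observations after it.

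(b) For the models of Theorem \ref{ThmLower}, every stopping rule with mean time to false alarm at least $4m$ under $P$ has Lorden delay at least $m/4$ for some $Q_\tau$.
\end{cor}

\section{Future directions}\label{Future}

Corollary \ref{CorMain} settles the order of the minimax delay for a known graph of bounded degree and fixed error probabilities. The following questions remain open.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The factor $\log\gamma$ in Corollary \ref{CorSeq} comes from repetition, and we do not claim that it is optimal.
\item Our constants grow exponentially with $d$. For Ising models with hubs and bounded total interaction at each node, a different estimator of $\lambda$ may avoid this.
\item The graph in Theorem \ref{ThmLower} is built from expanders. We do not know which graphs exhibit the exponent $2/3$, and in particular whether the square lattice does.
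\end{enumerate}

\section{Proofs}\label{Proofs}

\begin{proof}[Proof of Theorem \ref{ThmUpper}]
We treat $\mathbb H_0$ as the case $Q=P$. Lemma \ref{LemEst} gives a decomposition $\hat\lambda=\bar\lambda+\xi$ such that, for every fixed vector $v$,
\begin{equation}\label{Est}
\|\bar\lambda\|\le\|\lambda\|,\qquad \E\|\bar\lambda-\lambda\|^2\le2e^{-cm}\|\lambda\|^2,\qquad \E\ip\xi v^2\le\frac Cm\|v\|^2.
\end{equation}
In particular $\E\|\xi\|^2\le Cp/m$. The same holds for $\hat\lambda'=\bar\lambda'+\xi'$. We have
\[
U-\|\lambda\|^2=\ip{\xi}{\hat\lambda'}+\ip{\bar\lambda}{\xi'}+\ip{\bar\lambda-\lambda}{\bar\lambda'}+\ip{\lambda}{\bar\lambda'-\lambda},
\]
and $V-\ip\lambda{\hat\mu}=\ip\xi{\hat\mu}+\ip{\bar\lambda-\lambda}{\hat\mu}$. The three pairs of blocks are independent, and $1/m\le\rho$. Hence
\begin{align}
\E\big(U-\|\lambda\|^2\big)^2&\le C\big(\rho^2+\rho\|\lambda\|^2+e^{-cm}\|\lambda\|^4\big),\label{Ubound}\\
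\E\big[(V-\ip\lambda{\hat\mu})^2\,\big|\,\hat\mu\big]&\le C\big(1/m+e^{-cm}\|\lambda\|^2\big)\|\hat\mu\|^2.\label{Vbound}
\end{align}

\emph{False alarms.} Under $\mathbb H_0$ we have $\lambda=0$ and $\E\hat\mu=0$. Since $\|\phi\|^2\le2p$, we get $\E\|\hat\mu\|^2\le4p/m$. Thus $\E U^2$ and $\E V^2$ are at most $C\rho^2$. By Markov's inequality the false alarm probability is at most $2C/\zeta^2+4/\zeta$. Fix $\zeta$ so that this is at most $1/4$. This proves (a).

\emph{Large local changes.} Suppose that $\|\lambda\|^2\ge C_1\rho$ and $m\ge C_1$, with $C_1$ large. By \eqref{Ubound} and Chebyshev's inequality, $U\ge\|\lambda\|^2/2\ge\zeta\rho$ with probability at least $3/4$. In proving (b) and (c) we may therefore assume that
\begin{equation}\label{Small}
\|\lambda\|^2\le C_1\rho.
\end{equation}

\emph{The bilinear statistic.} If there is no alarm, then $V<\zeta\rho$ and $\|\hat\mu\|^2<\zeta p/m=\zeta m\rho^2$. On the latter event, the right side of \eqref{Vbound} is at most $C(\rho^2+me^{-cm}\rho^3)$. Chebyshev's inequality, applied given $\hat\mu$, yields a constant $C_2$ such that
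\begin{equation}\label{Miss}
\Pp(\text{no alarm})\le\frac18+\Pp\Big(\ip\lambda{\hat\mu}\le C_2\big(\rho+\sqrt{me^{-cm}}\,\rho^{3/2}\big)\Big).
\end{equation}
By \eqref{Brook}, $\ip\lambda{\hat\mu}$ is the average of $\ell$ over $m$ draws from $Q$, minus its average over $m$ independent draws from $P$.

\emph{Part (b).} The mean of $\ip\lambda{\hat\mu}$ is $J=J(P,Q)=\E_P[\ell(e^\ell-1)]$. Since $y\coth(y/2)\le2+|y|$,
\[
\E_P\ell^2+\E_Q\ell^2=\E_P\big[\ell(e^\ell-1)\cdot\ell\coth(\ell/2)\big]\le\big(2+\max|\ell|\big)J.
\]
Also $\min\ell\le0\le\max\ell$. So \eqref{Brook} and \eqref{Small} give $\max|\ell|\le2\sqrt{2p}\,\|\lambda\|\le C\sqrt{p\rho}$, and
\[
\var\ip\lambda{\hat\mu}\le\frac{(2+C\sqrt{p\rho})J}{m}\le C(\rho+\rho^{3/2})J.
\]
The quantity $me^{-cm}$ is bounded. If $J$ is a large enough multiple of $\rho+\rho^{3/2}$, the threshold in \eqref{Miss} is at most $J/2$, and the last probability is at most $1/8$ by Chebyshev's inequality.

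\emph{Part (c).} If $m\ge C\log(2p)$, then $me^{-cm}\rho=\sqrt p\,e^{-cm}\le1$. The threshold in \eqref{Miss} is then at most $2C_2\rho$. With $B=B(P,Q)$, we have $\E_Qe^{-\ell/2}=\E_Pe^{\ell/2}=e^{-B}$. Therefore
\[
\Pp\big(\ip\lambda{\hat\mu}\le2B\big)\le e^{mB}\,\E e^{-m\ip\lambda{\hat\mu}/2}=e^{-mB}.
\]
If $B\ge(C_2+3)\rho$, then $2B$ exceeds the threshold and $e^{-mB}\le e^{-3}<1/8$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropGauss}]
Write $S=N(s)\cup\{s\}$. The cells are now the pairs $(s,t)$ with $t\in S$. Put $\lambda_{st}=(\Omega^P_{st}-\Omega^Q_{st})/2$ and $\phi_{st}(x)=x_sx_t$. Then \eqref{Brook} holds, and under either law $\E\|\phi\|^2\le3\sum_{(s,t)}\Sigma_{ss}\Sigma_{tt}\le Cp$.

From a block of $m$ observations, estimate row $s$ of $\Omega$ by row $s$ of $(m-|S|-1)W^{-1}$, where $W$ is the matrix of sums of squares and products on $S$. This row is $(m-|S|-1)(1,-\hat\beta)/\mathrm{RSS}$, computed from the least squares regression of node $s$ on $N(s)$. It is conditionally unbiased given the data at all other nodes. By the inverse Wishart variance formula and the inequality $(\Sigma_{SS})^{-1}\preceq\Omega_{SS}$, its entries have variance at most $C/m$ when $m\ge C$. Let $\hat\lambda$ be half the difference of the burn-in and window estimates. The last step in the proof of Lemma \ref{LemEst} gives \eqref{Est} with $\bar\lambda=\lambda$.

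Now use Algorithm 1 without $U$. The false alarm bound is unchanged. Inequality \eqref{Miss} holds with threshold $C_2\rho$, and \eqref{Small} is not needed. Let $\kappa_j$ be the eigenvalues of $\Sigma^P\Omega^Q$, and put $y_j=\kappa_j+\kappa_j^{-1}-2\ge0$. Then $J=\frac12\sum_jy_j$, and
\[
\var_P\,\ell+\var_Q\,\ell=\tfrac12\sum_jy_j(y_j+2)\le2J(J+1).
\]
So $\var\ip\lambda{\hat\mu}\le2J(J+1)/m$, and Chebyshev's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropProd}]
Let $\epsilon^2=1/(4m\sqrt p)$. For $\tau\in\{\pm1\}^p$, put $Q_\tau(x)=P(x)\prod_s(1+\epsilon\tau_sx_s)$. Each coordinate contributes at least $\epsilon^2/2$ to the KL divergence and at least $\epsilon^2/8$ to $B$, and $p\epsilon^2=\rho/4$. For independent uniform $\tau,\tau'$,
\[
1+\chi^2(\bar Q_m\|P^{\otimes m})=\E\prod_s(1+\epsilon^2\tau_s\tau_s')^m\le\cosh(m\epsilon^2)^p\le e^{1/32}.
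\]
The result follows from $\TV\le\frac12\sqrt{\chi^2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmLower}]
Let $q$ be the largest even integer with $9q^2\le p$, and let $c_1\in(0,1)$ be a small constant, to be chosen last. If $m>c_1q$, then $\rho$ is bounded and Proposition \ref{PropProd} proves the theorem. Assume that $m\le c_1q$. Then $q\ge1/c_1$ is large. Put
\[
\epsilon=\frac1{2\sqrt{mq}},\qquad\delta=\frac1{20m}.
\]
We use $9q^2$ nodes. Any remaining nodes are isolated, uniform and unaffected by the change.

\medskip\noindent\emph{The site graph.} There are $2q$ \emph{lines}, namely $q$ rows and $q$ columns. Each line has its own $q$ \emph{sites}, so there are $M=2q^2$ sites in all. For each $(i,j)$, an edge called a \emph{junction} joins site $j$ of row $i$ to site $i$ of column $j$. The sites of each line are also joined by a $3$-regular graph. Let $\Lambda$ be the resulting $4$-regular graph. By Lemma \ref{LemGraph}, we can arrange the following for absolute constants $\kappa_0,\kappa_1\in(0,1]$ and $g=\lfloor\log q/\log24\rfloor$.
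\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item Within a line, every set $S$ of at most $q/2$ sites has at least $\kappa_1|S|$ boundary edges.
\item In $\Lambda$, $|\partial S|\ge\kappa_0|S|$ whenever $|S|\le M/2$.
\item There is a set $\cc J$ of at least $0.9q^2$ junctions, none of which lies on a cycle of length less than $g$.
\end{enumerate}

\noindent\emph{The models.} Each site $s$ carries two bits $u_s,v_s\in\{0,1\}$. Its \emph{level} is $\eta_s=u_s+v_s$ and its \emph{sign} is $\sigma_s=u_s-v_s$. Thus $\sigma_s=\pm1$ at level $1$, and $\sigma_s=0$ at levels $0$ and $2$. Each junction $e=st$, with $s$ in the row, carries a spin $z_e\in\{\pm1\}$ and four bits $y^e_{\alpha\alpha'}\in\{0,1\}$ indexed by $\alpha,\alpha'\in\{\pm1\}$. Define
\[
W_e=\sum_{\alpha,\alpha'}y^e_{\alpha\alpha'}\big(\alpha\sigma_s+\alpha'\sigma_t+\alpha\alpha'z_e-1\big),
\]
\begin{equation}\label{Model}
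P\propto\exp\Big\{\beta_1\sum_{st\text{ in a line}}\sigma_s\sigma_t-\beta_2\sum_{st\in\Lambda}(\eta_s-\eta_t)^2+h\sum_s\sigma_s^2+\sum_eW_e\Big\},
\end{equation}
where the first two sums run over edges. The site variables form a variant of the Blume--Emery--Griffiths model \cite{BEG71}. The exponent is quadratic in $9q^2$ binary variables, each of which interacts with at most $13$ others. So $P$ is an Ising model.

Let $\tau$ assign a value $\pm1$ to each line, and let $\tau_e$ be the product of the values of the two lines at junction $e$. This is a pattern of Mattis type \cite{Mat76}. Set
\[
L_\tau=\prod_{e\in\cc J}(1+\epsilon\tau_ez_e),\qquad Q_\tau\propto L_\tau P.
\]
This adds the field $\tau_e\operatorname{artanh}\epsilon$ to the spin $z_e$. We write $L$ and $Q$ when $\tau\equiv1$. Put $\theta=\kappa_1/200$ and $\beta_1=200/\kappa_1$. The parameters $\beta_2$ and $h$ are chosen below and are bounded by absolute constants. All the models therefore lie in $\cc M(G,b_0)$ for an absolute $b_0\le1/4$.

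To \emph{flip} a site $s$ means to exchange $u_s$ and $v_s$ and, at its junction $e$, to negate $z_e$ and the index of $y^e$ that multiplies $\sigma_s$. A flip preserves all levels and all $W_e$. Flipping a whole line therefore preserves $P$. Moreover, $Q_\tau$ is the image of $Q$ under flipping the lines on which $\tau=-1$. Hence $\KL(Q_\tau\|P)$ and the law of the level vector $\eta$ under $Q_\tau$ do not depend on $\tau$.

Let $\psi(\sigma_s,\sigma_t,z_e)$ be the sum of $e^{W_e}$ over $y^e$. It is unchanged when $z_e$ and one of the two signs are negated, and
\[
\psi(1,1,1)=(1+e^2)(1+e^{-2})^3>8(1+e^{-4})=\psi(1,1,-1).
\]
Consequently $\sum_z\psi(\sigma_s,\sigma_t,z)$ depends only on the levels. Also, under $P$ the spins $z_e$ are independent given the site variables, with means $\kappa\sigma_s\sigma_t$ for an absolute $\kappa\in(0,1)$.

\medskip\noindent\emph{Two sets of level vectors.} Given $\eta$, a \emph{cluster} is either a connected component of the level-$1$ sites within a line, or a single site of another level. The \emph{cluster graph} has the clusters as vertices and $\cc J$ as edges. Let $\cc T$ be the set of $\eta$ whose cluster graph is a forest. For $k=0,1,2$, let $\cc D_k$ be the set of $\eta$ with at least $(1-\theta)M$ sites at level $k$. The set $\cc D_1$ is the rare phase.

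\begin{claim}\label{Cl1}
There are absolute constants $\beta_2$ and $h_0$, and a value $h\in[-h_0,h_0]$, such that $Q(\cc D_1)=\delta$ and the complement of $\cc T\cup\cc D_1$ has probability at most $q^{-2}$ under both $P$ and $Q$.
\end{claim}

\noindent\emph{Proof of Claim \ref{Cl1}.} Under either law, the probability of $\eta$ is proportional to
\[
Y(\eta)\exp\Big\{-\beta_2\sum_{st\in\Lambda}(\eta_s-\eta_t)^2+h\,\#\{s:\eta_s=1\}\Big\},
\]
where $Y(\eta)$ is the sum of the remaining factors over the signs and the junction variables. Changing one level changes $\log Y$ by at most a constant $K$ that depends only on $\beta_1$. Let $h_0=2K+6$ and $|h|\le h_0$.

If $\eta$ lies in no $\cc D_k$, its largest level set has between $M/3$ and $(1-\theta)M$ sites. By (G2), at least $\kappa_0\theta M$ edges then join different levels. Comparison with $\eta\equiv0$ bounds the probability of this event by
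\begin{equation}\label{Pei1}
3^M\exp\{(K+h_0-\beta_2\kappa_0\theta)M\}.
\end{equation}
Next we use Peierls' argument. Let $S$ be a connected set of $r\le M/2$ sites, and suppose that it is a component of $\{s:\eta_s\ne k\}$ in $\Lambda$. Resetting $S$ to level $k$ multiplies the probability by at least $e^{(\beta_2\kappa_0-K-h_0)r}$, and this map is at most $2^r$-to-one. There are at most $16^rM$ connected sets of size $r$. So the probability that, for $k=0$ or $k=2$, we have $\eta\in\cc D_k$ and $\{s:\eta_s\ne k\}$ has a component of size at least $g$ is at most
\begin{equation}\label{Pei2}
2M\sum_{r\ge g}\big(32\,e^{K+h_0-\beta_2\kappa_0}\big)^r.
\end{equation}
Choose $\beta_2$ so that the sum of \eqref{Pei1} and \eqref{Pei2} is at most $q^{-2}$ for all large $q$.

Outside these two events and $\cc D_1$, every connected set of level-$1$ sites has fewer than $g$ elements. Each site meets only one junction, so a cycle of the cluster graph can pass only through level-$1$ clusters. It would lift to a cycle of level-$1$ sites in $\Lambda$ containing an edge of $\cc J$, which contradicts (G3). Thus $\eta\in\cc T$.

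It remains to choose $h$. For $h=-h_0$, comparison with $\eta\equiv0$ gives
\[
Q(\cc D_1)\le3^Me^{KM-h_0(1-\theta)M}\le e^{-2M}<\delta.
\]
For $h=h_0$, comparison with $\eta\equiv1$ gives the same bound for $Q(\cc D_0\cup\cc D_2)$. By \eqref{Pei1}, we then have $Q(\cc D_1)>1/2$. Since $Q(\cc D_1)$ is continuous in $h$, some $h$ gives $Q(\cc D_1)=\delta$. \hfill$\diamond$

\begin{claim}\label{Cl2}
For every $\eta\in\cc D_1$, we have $\E_P[L\mid\eta]\ge\exp(\kappa\epsilon q^2/10)$.
\end{claim}

\noindent\emph{Proof of Claim \ref{Cl2}.} Given $\eta$, the law of the signs under $P$ is proportional to the exponential of the first sum in \eqref{Model}. Let $R$ be the number of edges within lines whose signs have product $-1$. Comparison with the configuration in which all nonzero signs equal $1$ gives
\[
P(R\ge M/\beta_1\mid\eta)\le2^Me^{-2M}\le1/2.
\]
Obtain $\tilde\sigma$ from $\sigma$ by negating each line whose sum is negative. In each line, the set $\{\tilde\sigma=-1\}$ has at most $q/2$ sites. Each of its boundary edges is either counted by $R$ or meets one of the at most $\theta M$ sites of sign $0$. By (G1), on the event $R<M/\beta_1$ the number of sites with $\tilde\sigma_s\ne1$ is at most
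\[
\theta M+\frac{M/\beta_1+3\theta M}{\kappa_1}\le\frac M{40}<\frac{q^2}{10}.
\]
On this event, $\tilde\sigma_s\tilde\sigma_t=1$ for at least $0.8q^2$ junctions in $\cc J$, and $\tilde\sigma_s\tilde\sigma_t=-1$ for at most $0.1q^2$. The law of $\sigma$ is invariant under the $2^{2q}$ ways of negating lines. Therefore
\begin{align*}
\E_P[L\mid\eta]=\E_P\Big[\prod_{st\in\cc J}(1+\kappa\epsilon\sigma_s\sigma_t)\,\Big|\,\eta\Big]
&\ge2^{-2q}\,\E_P\Big[\prod_{st\in\cc J}(1+\kappa\epsilon\tilde\sigma_s\tilde\sigma_t)\,\Big|\,\eta\Big]\\
&\ge2^{-2q-1}(1+\kappa\epsilon)^{0.8q^2}(1-\kappa\epsilon)^{0.1q^2}\ge2^{-2q-1}e^{\kappa\epsilon q^2/5}.
\end{align*}
The last step uses $\log(1+t)\ge t/2$ and $\log(1-t)\ge-2t$ for $0\le t\le1/2$. Since $\epsilon q\ge1/(2\sqrt{c_1})$, the claim follows when $c_1$ is small. \hfill$\diamond$

\begin{claim}\label{Cl3}
For every $\eta\in\cc T$, the spins $(z_e)_{e\in\cc J}$ are independent and uniform under $P(\cdot\mid\eta)$.
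\end{claim}

\noindent\emph{Proof of Claim \ref{Cl3}.} Flipping all sites of one cluster preserves $P(\cdot\mid\eta)$, because every edge of the line that leaves the cluster has an endpoint of sign $0$. Let $\cc J'\subseteq\cc J$ be nonempty. Since the cluster graph is a forest, some cluster meets exactly one edge of $\cc J'$. Flipping that cluster negates $\prod_{e\in\cc J'}z_e$. Hence every such product has conditional mean zero. \hfill$\diamond$

\medskip\noindent\emph{The divergence is large.} Let $Z=\E_PL$. By Claim \ref{Cl3}, $\E_P[L\mid\eta]=1$ on $\cc T$, so $Q(\cc T)=P(\cc T)/Z$. Claim \ref{Cl1} gives $Q(\cc T)\ge1/2$, and thus $Z\le2$. By Claim \ref{Cl2},
\begin{equation}\label{Rare}
P(\cc D_1)\le Z\,Q(\cc D_1)\,e^{-\kappa\epsilon q^2/10}\le2\delta e^{-\kappa\epsilon q^2/10}.
\end{equation}
The data processing inequality, applied to the indicator of $\cc D_1$, gives
\[
\KL(Q\|P)\ge\delta\log\frac{\delta}{P(\cc D_1)}+(1-\delta)\log(1-\delta)\ge\delta\Big(\frac{\kappa\epsilon q^2}{10}-2\Big)\ge c\Big(\frac qm\Big)^{3/2}.
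\]
Since $q\asymp\sqrt p$ and $\rho\ge1$, this is the asserted bound.

\medskip\noindent\emph{The family is hidden.} Let $P'$ and $Q'_\tau$ be the laws conditioned on $\cc T$, and let $\bar Q'_m$ be the corresponding mixture. By Claim \ref{Cl3}, $Q_\tau'=L_\tau P'$, and $(z_e)_{e\in\cc J}$ is uniform under $P'$. Let $a_i,a_j'$ for $1\le i,j\le q$ be independent uniform signs. Then
\begin{align*}
1+\chi^2(\bar Q_m'\|P'^{\otimes m})=\E\prod_{(i,j)\in\cc J}(1+\epsilon^2a_ia_j')^m
&\le\E\exp\Big(m\epsilon^2\sum_{(i,j)\in\cc J}a_ia_j'\Big)\\
&\le\E\exp\Big(m\epsilon^2\sum_ia_i\sum_ja_j'\Big).
\end{align*}
The last inequality holds because every monomial in the signs has nonnegative mean. Now average over $a'$, and use the fact that the even moments of $q^{-1/2}\sum_ia_i$ are at most those of a standard Gaussian. The last expression is at most
\[
\E\exp\Big(\tfrac12m^2\epsilon^4q\big(\textstyle\sum_ia_i\big)^2\Big)\le(1-m^2\epsilon^4q^2)^{-1/2}=(15/16)^{-1/2}.
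\]
So $\TV(P'^{\otimes m},\bar Q_m')\le0.1$. By Claim \ref{Cl1} and \eqref{Rare}, removing the conditioning adds at most
\[
m\big(P(\cc T^c)+Q(\cc T^c)\big)\le m(3\delta+2q^{-2})\le0.15+2/q.
\]
The total is less than $1/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorMain}]
If $m$ is a large multiple of $m^\star$, then $\rho+\rho^{3/2}$ is a small multiple of $D$, and Theorem \ref{ThmUpper}(b) applies. Conversely, let $m=\min\{n,w\}$ satisfy $1\le m\le cm^\star$ with $c$ small. Then $\rho\ge\min\{D,D^{2/3}\}/(2c)$, so the models of Theorem \ref{ThmLower} have $J(P,Q_\tau)\ge D$. If $m=w$, compare no change under $P$ with a change from $P$ to a uniformly chosen $Q_\tau$. If $m=n$, compare it with a change from $Q_\tau$ to $P$. In either case the two laws of the data are at total variation distance less than $1/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorSeq}]
(a) A majority vote over $O(\log\gamma)$ copies of Algorithm 1, run on disjoint data, has both error probabilities at most $1/(4\gamma)$. Apply it to consecutive disjoint windows, always with the same burn-in sample. Without a change, the first $2\gamma$ windows produce no alarm with probability at least $1/2$. After a change, a complete post-change window is available within two window lengths.

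(b) Under $P$ there is a multiple $t$ of $m$ with $\Pp(T>t)>0$ and $\Pp(T\le t+m\mid T>t)\le1/4$. Otherwise $\E T\le m\sum_{j\ge0}\Pp(T>jm)<4m$. Given $m$ observations, simulate a history of length $t$ under $P$ conditioned on $T>t$, append the observations, and reject if $T\le t+m$. This test has false alarm probability at most $1/4$, so it misses some $Q_\tau$ with probability greater than $1/4$. For that change, $\E[T-t\mid T>t]\ge m/4$.
\end{proof}

\appendix

\section{Auxiliary results on the nodewise estimator}\label{AppA}

\begin{lem}\label{LemBin}
If $Z\sim\mathrm{Bin}(N,\pi)$ with $N\ge0$ and $\pi>0$, then
\[
\frac{d}{d\pi}\E H(Z)=\frac{1-(1-\pi)^N}{\pi},\qquad \var\,H(Z)\le\frac2{(N+1)\pi}.
\]
\end{lem}

\begin{proof}
The case $N=0$ is trivial. Otherwise let $Z'\sim\mathrm{Bin}(N-1,\pi)$. The derivative equals $N\,\E(Z'+1)^{-1}$, which has the stated value. By the Efron--Stein inequality,
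\[
\var\,H(Z)\le N\pi\,\E\frac1{(Z'+1)^2}\le N\pi\,\E\frac2{(Z'+1)(Z'+2)}\le\frac{2N\pi}{N(N+1)\pi^2}.\qedhere
\]
\end{proof}

The orthogonality used in the next lemma is the conditional centering that underlies coding and pseudo-likelihood methods \cite{Bes74,CJ98}.

\begin{lem}\label{LemEst}
The estimator $\hat\lambda$ has a decomposition $\hat\lambda=\bar\lambda+\xi$ that satisfies \eqref{Est}.
\end{lem}

\begin{proof}
Let $\cc F_s$ be generated by the data of the two blocks at all nodes other than $s$. For $i=(s,\omega,a)$, put $\bar\lambda_i=\E[\hat\lambda_i\mid\cc F_s]$ and $N=N_{s\omega}$. The choice of kept observations is $\cc F_s$-measurable. Given $\cc F_s$, the counts $Z_i^0$ and $Z_i^1$ are therefore independent, with laws $\mathrm{Bin}(N,\pi_i^P)$ and $\mathrm{Bin}(N,\pi_i^Q)$. By Lemma \ref{LemBin},
\[
\bar\lambda_i=\int_{\pi_i^P}^{\pi_i^Q}\frac{1-(1-\pi)^N}\pi\,d\pi,\qquad\E[\xi_i^2\mid\cc F_s]\le\frac4{(N+1)b}.
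\]
Hence $|\bar\lambda_i|\le|\lambda_i|$ and $|\bar\lambda_i-\lambda_i|\le(1-b)^N|\lambda_i|$.

The conditional probability of a letter given any set of other nodes is an average of full conditional probabilities, so it is at least $b$. Thus $\omega$ has probability at least $b^d$ under both laws, and $N$ is the smaller of two binomial variables with $m$ trials and success probabilities at least $b^d$. It follows that
\[
\E(1-b)^N\le2(1-b^{d+1})^m,\qquad\E\frac1{N+1}\le\frac2{(m+1)b^d}.
\]
This gives the first two parts of \eqref{Est}, and also $\E\xi_i^2\le C/m$.

Finally, let $\xi_{(s)}$ and $v_{(s)}$ collect the cells of node $s$. If $t\ne s$ is not adjacent to $s$, then $\xi_{(t)}$ is $\cc F_s$-measurable, while $\E[\xi_{(s)}\mid\cc F_s]=0$. These two vectors are therefore uncorrelated, and
\[
\E\ip\xi v^2\le(d+1)\sum_s\E\ip{\xi_{(s)}}{v_{(s)}}^2\le(d+1)\max_s\E\|\xi_{(s)}\|^2\,\|v\|^2\le\frac Cm\|v\|^2.\qedhere
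\]
\end{proof}

\section{Construction of the site graph}\label{AppB}

\begin{lem}\label{LemGraph}
For all large even $q$, the graphs on the lines can be chosen so that (G1)--(G3) hold.
\end{lem}

\begin{proof}
There is $\kappa_1\in(0,1]$ such that, for all large even $q$, some $3$-regular graph on $q$ vertices has $|\partial S|\ge\kappa_1|S|$ whenever $|S|\le q/2$ \cite{Bol88}. Place a copy of it on each line by an independent uniform bijection. Then (G1) holds.

For (G2), let $|S|\le M/2$, and let $S'$ be the union of the lines in which $S$ has more than $q/2$ sites. By (G1), $|S\triangle S'|\le|\partial S|/\kappa_1$. Suppose that $S'$ consists of $r$ rows and $r'$ columns. Its boundary consists of junctions, and
\[
|\partial S'|=r(q-r')+r'(q-r)\ge\tfrac q2\min\{r+r',\,2q-r-r'\}=\tfrac12\min\{|S'|,M-|S'|\}.
\]
Each site meets one junction, so $|\partial S'|\le|\partial S|+|S\triangle S'|$. Therefore
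\[
|S|\le\min\{|S'|,M-|S'|\}+|S\triangle S'|\le2|\partial S|+3|S\triangle S'|\le(2+3/\kappa_1)|\partial S|.
\]

For (G3), consider a cycle of length less than $g$ that contains $k\ge1$ junctions. Describe it by the sequence of $k$ lines it visits and the lengths $r_1,\ldots,r_k\ge1$ of its paths within them. The sequence of lines determines the junctions and their $2k$ distinct endpoints. Reveal the positions of these endpoints in the copies of the expander one at a time. Each is uniform on at least $q-2g\ge q/2$ positions, and at most $3^r$ positions can be reached from a given one by a path of length $r$. So a given description is realized with probability at most $\prod_{j\le k}(2\cdot3^{r_j}/q)$.

There are at most $2^g$ choices of $(r_1,\ldots,r_k)$, and for each of them at most $(2q)^k$ sequences of lines. The expected number of realized descriptions is thus at most $2^g4^g3^g\le q$. Fix bijections that realize at most $q$ descriptions. These involve at most $gq\le0.1q^2$ junctions, and we let $\cc J$ consist of all the others.
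\end{proof}

\end{document}
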